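# Exact integrality gaps for the periodic maintenance problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the periodic maintenance problem, $m$ machines with linearly growing operating costs share one service per period in a cycle of given length $T$. We ask how much each machine must lose by this sharing. For any prescribed numbers of services that fit into the cycle, we construct a random schedule in which every machine has expected operating cost at most $10/9$ times its minimum cost when scheduled alone with the same number of services. The constant is best possible. Consequently, over all cycle lengths and all non-negative service costs, the set-partitioning formulation of Grigoriev, van de Klundert and Spieksma has integrality gap exactly $10/9$, and their flow formulation has integrality gap exactly $4/3$. The rounding takes a number of steps polynomial in $T$.

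*Keywords:* Scheduling; Preventive maintenance; Integrality gap; Randomized rounding

## 1. Introduction

A machine that is serviced a fixed number of times per cycle is cheapest to operate when its services are evenly spread. When several machines depend on one crew, their evenly spread patterns collide. In this paper we determine the worst-case price of these collisions. That price also explains the strong linear programming bounds that Grigoriev et al. (2006) observed in their experiments.

### 1.1. Problem description

An instance of the periodic maintenance problem (PMP) consists of a cycle length $T\ge m$ and integers $a_i>0$, $b_i\ge0$ for $i=1,\dots,m$. A schedule assigns at most one machine to each of $T$ cyclically ordered periods, and services every machine at least once. A *gap* of a machine is the cyclic distance from one of its services to the next. A gap of length $d$ costs machine $i$ a service cost $b_i$ and an operating cost $a_id(d-1)/2$. We write $OPT$ for the minimum total cost.

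**Example.** Let $T=6$, and let three machines be serviced 3, 2 and 1 times. Alone, machine 1 would have gaps $2,2,2$ and operating cost $3a_1$, and machine 2 would have gaps $3,3$ and operating cost $6a_2$. But every residue class modulo 2 meets every residue class modulo 3. So if $a_1=a_2=1$, these two machines together pay at least 10 instead of 9.

Can a longer cycle, more machines or other service counts force a larger loss? We show that they cannot, and that the factor $10/9$ can be guaranteed in expectation to all machines at once. The exact integrality gaps of both formulations follow.

Section 2 discusses earlier work. Section 3 states the rounding theorem and derives the integrality gaps from it. Sections 4 and 5 prove the rounding theorem, and Section 6 concludes.

## 2. Literature review

Grigoriev et al. (2006) introduce PMP, the flow formulation $FF$ and the set-partitioning formulation $SP$. They show that the linear relaxations satisfy $v(FFLP)\le v(SPLP)$. The work closest to ours is that of Grigoriev and van de Klundert (2011), who prove a constant upper bound on the integrality gap of an integer program from that paper. We determine the exact gaps.

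More is known when the cycle length is free, a model studied by Anily et al. (1998). Bar-Noy et al. (2002) round a frequency relaxation with golden ratio sequences. They obtain the factor $9/8$ for a broadcast variant, whose objective contains an additional constant term, and 1.57 for the general problem. Kenyon et al. (2000) give an approximation scheme for data broadcast with bounded service costs. These algorithms choose their own cycle length.

Minimizing the variance of the gaps for prescribed service counts is the response time variability problem. Corominas et al. (2007) prove it NP-hard, use even spacing as a lower bound, and study heuristics. Inserting one symbol evenly into a sequence of the others is a familiar heuristic in that area. We also use equally spaced points with independent random offsets, as do Kempe et al. (2018), who control the ratio of the longest to the shortest gap.

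## 3. The two relaxations

In $SPLP$, each machine chooses a probability distribution over non-empty sets of service periods, and each period is used to a total extent of at most one. In $FFLP$, each machine has a circulation whose arcs represent gaps. Its arcs cover each period exactly once, and at most one unit of flow in total ends in each period. The *integrality gap* of a formulation is the supremum, over all instances, of $OPT$ divided by the value of its relaxation.

### 3.1. A closed form

Let $\beta(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part of $x$. For real $\kappa\in[1,T]$ and $\mu=T/\kappa$, put
$$h(\kappa)=\max_{q\in\mathbb Z}\Big(qT-\kappa\,\frac{q(q+1)}2\Big)=\frac\kappa2\big(\mu(\mu-1)+\beta(\mu)\big).$$
For all integers $d$ and $q$ we have
$$d(d-1)/2\ \ge\ qd-q(q+1)/2, \tag{1}$$
with equality when $d\in\{q,q+1\}$. Hence $a_ih(k)$ is the least operating cost of machine $i$ with $k$ services. Let $\hat h$ be the linear interpolation of $h$ between consecutive integers. Both functions are convex.

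**Theorem 1.** $v(SPLP)=\min\{\sum_i(b_ik_i+a_ih(k_i)) : k_i\in\mathbb Z_{\ge1},\ \sum_ik_i\le T\}$.

**Proof.** In a fractional solution, let $\kappa_i\ge1$ be the expected number of services of machine $i$. Then $\sum\kappa_i\le T$, and the cost is at least $\sum(b_i\kappa_i+a_i\hat h(\kappa_i))$. This separable convex function has integer breakpoints, so greedy unit increments minimize it at an integer point.

Conversely, given the $k_i$, let each machine choose a uniformly random rotation of an evenly spread set of $k_i$ periods. Every period then has load $\sum k_i/T\le1$. □

### 3.2. The integrality gaps

The following is our main result. It is proved in Sections 4 and 5.

**Theorem 2.** *Let $k_1,\dots,k_m$ be positive integers with sum at most $T$. There is a random schedule of length $T$ that always services each machine $i$ exactly $k_i$ times, and in which each machine $i$ has expected operating cost at most $\frac{10}9a_ih(k_i)$.*

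By the example in Section 1.1, the constant cannot be lowered.

**Theorem 3.** *The integrality gap of $SP$ is $10/9$, and that of $FF$ is $4/3$.*

**Proof.** Theorems 1 and 2 give $OPT\le\frac{10}9v(SPLP)$. For the converse, take $T=6$, $a=(M,M,1)$ and $b=0$. The counts $(3,2,1)$ give $v(SPLP)\le9M+15$. Machines 1 and 2 share at most five periods, and $h(1)=15$, $h(2)=6$, $h(3)=3$. Together with the example, this gives $OPT\ge10M$. Now let $M\to\infty$.

In a solution of $FFLP$, let $\kappa_i$ be the total flow of machine $i$. Its arc lengths, weighted by flow, sum to $T$. So $\kappa_i\ge1$ and $\sum\kappa_i\le T$, and by (1) the cost is at least $\sum(b_i\kappa_i+a_ih(\kappa_i))$. Hence $v(SPLP)\le\rho\,v(FFLP)$ whenever $\rho\ge1$ and $\hat h\le\rho h$.

By piecewise linearity, it suffices to compare $\hat h$ and $h$ at the points $\kappa=T/q=k+\alpha$, where $q\ge2$ and $k\ge1$ are integers and $0<\alpha<1$. There $h(\kappa)=T(q-1)/2$. Subadditivity of $\beta$ gives $\beta(T/k)\le q\alpha\,\beta(1/k)$ and $\beta(T/(k+1))\le q(1-\alpha)\,\beta(1/(k+1))$. Substituting,
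$$\frac{\hat h(\kappa)}{h(\kappa)}-1\le\frac{q\alpha(1-\alpha)}{q-1}\cdot\frac{T+2k^2-1}{Tk(k+1)}.$$
The first factor is $1/2$ for $q=2$ and at most $1/3$ otherwise. If $k\ge2$, then $T\ge2k+1$ and the second factor is at most $2/5$. If $k=1$, the second factor is $(T+1)/(2T)$, and $q=2$ forces $T=3$. So $\rho=6/5$ works for $T\ge5$, and $\rho=4/3$ always works.

For $T\ge5$ the gap is therefore at most $\frac65\cdot\frac{10}9=\frac43$. For $T\le4$ we have $OPT=v(SPLP)$, because either at most one machine is serviced more than once, or the counts are $(2,2)$.

Finally, take $T=3$, $a=(1,1)$ and $b=0$. Then $OPT=4$, while flow $1/2$ on every arc of length two is feasible and costs 3. □

## 4. A rounding procedure

### 4.1. A stronger statement

We treat idle periods as one more machine, so that $\sum k_i=T$. We order the machines so that $k_1\ge k_2\ge\cdots$.

Let $G_i$ be the length of a uniformly chosen gap of machine $i$ in a random schedule. Its mean is $\mu_i=T/k_i$. Write $v_i$ for its variance, and define the *excess*
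$$X_i=v_i-\beta(\mu_i)=E[(G_i-q)(G_i-q-1)],\qquad q\in\mathbb Z,\ q\le\mu_i\le q+1.$$
Machine $i$ is *regular* if $X_i=0$, that is, if all its gaps are $\lfloor\mu_i\rfloor$ or $\lceil\mu_i\rceil$. Since the means are fixed, variances and excesses average when random schedules are mixed.

Put
$$S(\mu)=\frac{\mu(\mu-1)}9,\qquad V=S+\frac{10}9\beta,\qquad \Lambda(\mu)=\frac{5\mu-8}9=S(\mu)+\frac{(\mu-2)(4-\mu)}9.$$
The expected operating cost of machine $i$ is $a_ik_i(\mu_i(\mu_i-1)+v_i)/2$. So Theorem 2 asserts that $v_i\le V(\mu_i)$. For the induction we need a function $U\le V$:
$$U=\begin{cases}\beta&\text{on }[1,9/5],\\ \min\{V,6/25\}&\text{on }(9/5,2],\\ \min\{V,\Lambda\}&\text{on }[2,4],\\ S&\text{on }[4,\infty).\end{cases}$$

**Theorem 4.** *For all counts with sum $T$, there is a random schedule with $v_i\le U(\mu_i)$ for every $i$. If $\mu_1\le9/5$, it also satisfies $v_i\le S(\mu_i)$ whenever $\mu_i\ge3$.*

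On $[2,4]$ we have $U=\Lambda$, except on $[26/9,28/9]$, where $U=V$. Let $e=U-\beta$ be the permitted excess. For $0\le\theta\le1$,
$$e(2+\theta)=\min\Big\{\frac{2-4\theta}9+\theta^2,\frac{2+4\theta}9\Big\}\ge\max\Big\{\frac{2-4\theta}9,\frac{8\theta-2}9,\frac{14}{81}\Big\},\tag{2}$$
$$e(3+\theta)=\min\Big\{\frac{7-4\theta}9+\theta^2,\frac{2+2\theta}3\Big\}\ge\frac23,\qquad (S-\beta)(3+\theta)=\frac{6-4\theta+10\theta^2}9.\tag{3}$$
For $0\le x<1/5$,
$$e(2-x)=\min\Big\{\frac{2-2x}9,\frac6{25}-x+x^2\Big\}\ge\frac29-\frac{3x}4.\tag{4}$$
In particular, $e(\mu)\ge10\mu/9-2$ on $[1,2]$.

We prove Theorem 4 by induction on $T$. The machines $3,\dots,m$ are called *minor*, and we write
$$n=k_3+\dots+k_m,\qquad s=n/T,\qquad c=k_1/k_2,\qquad y=n/k_2.$$
Thus $\mu_2=1+c+y=c\mu_1$. We write $x_+=\max\{x,0\}$. Quadratic inequalities stated without further explanation follow from a negative discriminant.

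### 4.2. Stretching and inserting

To *stretch* a schedule of length $K$ to length $T=rK$, move period $p$ to period $\lfloor rp+\phi\rfloor$, where $\phi$ is uniform in $[0,1)$. A gap $N$ becomes an unbiased rounding of $rN$. So a machine with mean gap $\nu$ and variance $v'$ obtains mean gap $\mu=r\nu$ and variance
$$v=r^2v'+E\beta(rN).\tag{5}$$
In any two windows of equal length, the numbers of vacant periods differ by at most one. Hence a machine that occupies all vacant periods is regular. In particular, both machines can be made regular when $m=2$, so we assume $m\ge3$.

The procedure Insert($j$) deletes machine $j$, applies the induction hypothesis, stretches the result to length $T$, and gives the vacant periods to machine $j$. Consider a machine $i\ne j$. Put $\mu=\mu_i$, $x=k_j/k_i$, $\nu=\mu-x$ and $r=\mu/\nu$. We have $\beta(rN)=\beta((r-1)N)$, $E[(r-1)N]=x$, and $\beta(w)\le(1+3w)/9$ for $w\ge0$. Therefore
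$$v_i\le r^2U(\nu)+\min\{1/4,\ (1+3x)/9\}.\tag{6}$$

**Lemma 4.1.** *In this situation, suppose that $\nu\ge1.7$.*

(a) $v_i\le\max\{25\mu^2/288,\ S(\mu)\}+1/4$.

(b) *If $\mu\le4$, and $\mu\ge8/3$ or $\nu\ge2$, then $v_i\le\Lambda(\mu)+1/4+(\mu-3)_+^2/18$. The last term can be omitted if $\mu\le16/5$.*

(c) *If $\mu\le16/5$, then $v_i\le C(\mu):=\max\{(\mu^2+3)/12,\ (8\mu-15)/9\}$.*

**Proof.** We have $r^2U(\nu)=\mu^2U(\nu)/\nu^2$, and $U(\nu)/\nu^2\le2/27$ on $[1.7,2.3]$. The function $\Lambda(\nu)/\nu^2$ increases on $[2,16/5]$, equals $1/12$ at $8/3$, and has maximum $25/288$. The function $S(\nu)/\nu^2$ is increasing.

These facts and (6) give (a). They also give (b), because $25\mu^2/288=\Lambda(\mu)+(5\mu-16)^2/288$.

In (c), the first bound applies if $\nu\le8/3$. Otherwise $x<\mu-8/3$, and (6) is at most $\Lambda(\mu)+(3\mu-7)/9$. □

If $i=1$ and $\nu\le9/5$, then machine 1 has gaps 1 and 2 before stretching, with probabilities $2-\nu$ and $\nu-1$. Its excess after Insert($j$) is then exactly
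$$X_1=\begin{cases}2(2-\nu)(2-r)+2(\nu-1)(2r-3)_+&\text{if }2\le\mu_1\le3,\\ 4(\nu-1)(r-1)&\text{if }\mu_1\le2\text{ and }r\le3/2.\end{cases}\tag{7}$$

**Lemma 4.2.** (a) *Stretch a schedule of length $K=\lfloor T/2\rfloor$ to length $T$. A machine with $\nu\ge2$ and $v'\le U(\nu)$ obtains $v\le S(\mu)-0.03$.*

(b) *If $\mu_2\le18/5$, $s\le2/9$ and $k_1\ge2n$, then Insert(2) gives every minor machine $v_i\le S(\mu_i)+0.06$.*

**Proof.** Note that $r^2S(\nu)=S(\mu)-\mu(r-1)/9$.

(a) Let the machine have $k$ services. Put $t=1/k$ if $T$ is odd, and $t=0$ otherwise. Then
$$r=2+t/\nu,\qquad E\beta(rN)\le t(1-t),\tag{8}$$
because for odd $T$ we have $\beta(rN)=\beta(N/K)$, and $N/K\in[0,1]$ has mean $t$.

Let $\delta=((\nu-2)(4-\nu))_+/9$. Then $U(\nu)\le S(\nu)+\delta$, $\delta\le\nu/26$ and $2\nu/9-4\delta\ge7/36$. Expanding (5) gives
$$S(\mu)-v\ge\frac7{36}-\frac{32}{39}t+t^2.$$
This exceeds $0.03$ for $t\le1/3$ and for $t\ge1/2$.

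(b) After deleting machine 2, machine 1 has mean gap at most $3/2$ and each minor machine has mean gap at least 3. So the second assertion of Theorem 4 applies. Since $\mu_i\ge9/2$ and $r-1\ge5/13$, we get $v_i\le S(\mu_i)-5/26+1/4$. □

### 4.3. Rearranging the two most frequent machines

**Lemma 4.3.** *Fix the periods of the minor machines. Suppose that consecutive minor periods are at distance at least 3, that $o$ of these distances are odd, and that $k_1-k_2\le n-o$. Then the other periods can be filled so that machine 1 is regular and $X_2=2\min\{c-1,1-y\}$.*

**Proof.** Fill each run of free periods with $1,2,1,\dots$, and read the cyclic word in 1 and 2, skipping the minor periods. It contains no 22. It contains 11 exactly $n-o$ times, each time across a minor period. So the 1s outnumber the 2s by $n-o$, which therefore has the parity of $k_1+k_2$.

Exchange the two letters on the segment from the second letter of one 11 to the first letter of the next. This removes both occurrences and lowers the difference by two. Repeat until the difference is $k_1-k_2$.

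Every gap of machine 1 or 2 now contains at most one minor period. So machine 1 has only gaps 2 and 3. Machine 2 has $k_1-k_2$ gaps of length 4, $k_2-n$ of length 2, and the rest of length 3. This gives the stated excess. □

## 5. Proof of Theorem 4

We use the first of the following five cases that applies. The second assertion of Theorem 4 concerns only the first two.

### 5.1. The case $s\le1/6$ and $\mu_2\le18/5$

We concatenate $k_2$ cells. There are $n$ *full* cells, of the form $(2,1,*)$ or $(2,1,*,1)$, where $*$ is a minor service. The other cells are *empty*, of the form $(2,1)$, $(2,1,1)$ or $(2,1,1,1)$. The costs of machines 1 and 2 do not depend on the order of the cells.

**Machines 1 and 2.** Put $g=c-1$. If $g\ge1$, use full cells of length 4 and empty cells of lengths 3 and 4. Both machines are then regular.

If $g<1$, give $wk_2$ full cells length 4 and $(g-w)k_2$ empty cells length 3. Give all other cells their shortest form. Then
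$$cX_1=2(\min\{y,g\}-w),\qquad X_2=2(w-(\mu_2-3)_+).$$
By mixing the choices $w=\min\{y,g\}$ and $w=(\mu_2-3)_+$, we can divide the total $2\min\{y,g\}-2(\mu_2-3)_+$ between $cX_1$ and $X_2$ as we please. It remains to see that the permitted excesses cover this total.

- If $g\le y$, then $\mu_2\le2+2y\le2+\mu_2/3$, so $\mu_2\le3$. By (2), $c\,e(\mu_1)+e(\mu_2)\ge(2+6g-4y)/9+(8g+8y-2)/9\ge2g$.
- If $g\ge y$, then $c\,e(\mu_1)\ge2y+2-8\mu_2/9$. For $\mu_2\le3$, (2) gives a sum of at least $2y$. For $\mu_2=3+\theta$, (3) gives a sum of at least $2y-4\theta/3$, even when machine 2 is permitted only $(S-\beta)(\mu_2)$.

**The order of the cells.** Divide the minor machines into groups as follows. While the most frequent remaining one has more than $5/9$ of the remaining minor services, make it a singleton group. The machines left over, if any, form a last group, whose services we order by the induction hypothesis.

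Call the number of services in a group its size. In any final segment of the list of groups, the sum of the squared sizes is at least $5/13$ times the square of the total size. This follows by induction from $\sigma^2+\frac5{13}(1-\sigma)^2\ge\frac5{13}$ for $\sigma\ge5/9$.

Place the cells of each group at equally spaced points of a circle, and do the same with the empty cells. Use independent uniform offsets, and read off the cyclic order.

Let $L$ and $\ell$ be the mean lengths of full and empty cells. In each of the choices above, at most one type of cell has two different lengths. Assign these lengths along the cells of that type as in stretching, with an independent offset. This adds at most $1/4$ to each variance.

Put $\varphi=sL$ and $\lambda=s\ell$. Clearly $\varphi\le2/3$. Also $\lambda\le1/2$. This is immediate if $\ell\le3$. Otherwise $\ell=\mu_2(1-4s)/(1-s\mu_2)$, and it follows from $\mu_2\le3.6$ and $(1-6s)(1-4.8s)\ge0$.

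**The minor machines.** We show that $v_i\le S(\mu_i)$, which suffices because $\mu_i\ge6$. Put $\nu=n/k_i$. As $s\le1/6$, it is enough to prove
$$s^2(v_i-1/4)\le Q(\nu):=\nu^2/9-\nu/54-1/144.\tag{9}$$
Condition on the arc between two consecutive services of machine $i$. The numbers of cells that the other groups and the empty cells contribute to it are independent unbiased roundings. So each other group adds at most $\varphi^2/4\le1/9$ to the left side of (9), and the empty cells add at most $\lambda^2/4\le1/16$. Let $j$ groups precede the group of machine $i$.

*Machine $i$ is in the last group.* Let this group have size $n/\omega$. Then $\omega\ge(9/4)^j$ and $\nu'=\nu/\omega\ge9/5$. The left side of (9) is at most $\omega^2U(\nu')+j/9+1/16$. Using $U\le6/25$ on $[9/5,2]$ and $U\le S+1/9$ beyond, we find $\nu'^2/9-\nu'/54-U(\nu')\ge5/72$. Hence $Q(\nu)-\omega^2U(\nu')\ge5\omega^2/72-1/144\ge j/9+1/16$.

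*Machine $i$ is a singleton.* Let the later groups have $uk_i$ services in total, so $u<4/5$. Together they contribute at most $\varphi^2\Psi$, where $\Psi=u-5u^2/13\le0.554$. If $j\ge1$, the left side of (9) is at most $j/9+0.309\le Q((9/4)^j)\le Q(\nu)$.

If $j=0$, then $\nu=1+u$, and the left side is at most $\varphi^2\Psi+\lambda^2\beta(W/\lambda)$, where $W=\nu(1-\varphi)\ge\nu/3$.

- If $W<\lambda$, the second term is at most $W(1/2-W)\le\nu/6-\nu^2/9$.
- If $W\ge\lambda$, it is at most $W^2/8$, because $\beta(x)\le x^2/8$ for $x\ge1$. The resulting bound is convex in $\varphi$, so on $[1/2,2/3]$ only the endpoints matter. For $\varphi\le1/2$ we use the bound $1/16$ instead.

Thus (9) follows from the next four quadratics, all of which are positive.

| Bound | $Q(1+u)$ minus the bound is at least |
|---|---|
| $4\Psi/9+\nu/6-\nu^2/9$ | $0.030-0.186u+0.393u^2$ |
| $4\Psi/9+\nu^2/72$ | $0.071-0.269u+0.268u^2$ |
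| $\Psi/4+\nu^2/32$ | $0.054-0.109u+0.176u^2$ |
| $\Psi/4+1/16$ | $0.023-0.047u+0.207u^2$ |

### 5.2. The case $\mu_1\le2$

Apply the induction hypothesis to machines $2,\dots,m$, padded to length $K=\lfloor T/2\rfloor$ with a dummy machine if necessary. Stretch to length $T$, and give all dummy and vacant periods to machine 1. Call this the *basic schedule*.

Machine 1 is regular in it. Lemma 4.2(a) covers all other machines, except machine 2 when $\nu=K/k_2<2$. So suppose that $\nu<2$, and define $t$ as in (8) for machine 2. Since Section 5.1 does not apply, $\mu_2=2\nu+t=3+\theta$ with $0<\theta<1$.

If $\nu>9/5$, then $9k_2+1\le5K\le10k_2-5$. So $t\le1/6$ and $\mu_2\ge3.6+1.4t$. By (8), and for this range of $t$,
$$v_2\le0.24(2+5t/9)^2+t-t^2\le1.04+0.964t\le S(\mu_2).$$

From now on let $\nu\le9/5$. Then machine 2 has gaps 1 and 2 before stretching. Counting the gaps of lengths 2 and 5 afterwards gives
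$$X_2=1-\theta+t(7-8/\nu)\le1-\theta+23t/9.\tag{10}$$

**Suppose that $\theta>3/5$.** Then $T$ is odd and $\theta\ge(3+t)/5$. By (3) and (10), $v_2\le S(\mu_2)$ holds if $23t\le10\theta^2+5\theta-3$. This is true for $k_2\ge6$, and for $(T,k_2)=(15,4)$ and $(19,5)$.

The only other possibility is $(11,3)$, where $n\le2$. There we use $(1,2,1,*,1,2,1,*,1,2,1)$, giving an unused $*$ to machine 1. All machines are regular, except that a minor machine with two services has variance $9/4<S(11/2)$.

**Suppose that $\theta\le3/5$.** Then $1/6<s\le2/9$, $\mu_1>9/5$ and $k_1\ge2n$. We use Insert(2) with probability $p\le1/3$, and the basic schedule otherwise. By Lemma 4.2, the minor machines satisfy their bounds.

Put $d=(2k_1-T)/k_2$. Then $y=(1+\theta-d)/2$, $c=(3+\theta+d)/2$ and $\mu_1=2-d/c$. The condition $s>1/6$ means $d<2\theta/3$. By (7), Insert(2) gives $cX_1=2(1+\theta-d)/(2+\theta)$. So by (4), machine 1 satisfies its bound if
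$$p\le\frac{(2+\theta)(12+4\theta-23d)}{72(1+\theta-d)}.\tag{11}$$
The right side decreases in $d$. Machine 2 needs $(1-p)X_2\le e(\mu_2)$, with $X_2$ as in (10).

- If $T$ is even or $T-3k_2\ge5$, then $t\le\theta/5$. Take $p=(1-\theta)/3$, which satisfies (11) even for $d=2\theta/3$. Then $(1-p)X_2\le\frac{2+\theta}3(1-\frac{22\theta}{45})\le\frac23+\frac\theta{135}\le e(\mu_2)$.
- Otherwise $dk_2$ is an odd integer below $\frac23(T-3k_2)$, and $T-3k_2\le4$. So $dk_2=1$, $T-3k_2\ge2$ and $d\le\theta/2$. Hence $p=1/3-5\theta/24$ satisfies (11). Moreover $X_2\le1$ by (10): either $t\le\theta/3$, or $t=\theta/2$, $k_2\ge5$ and $\nu\le8/5$. Finally, $1-p\le e(\mu_2)$ by (3), since $\theta^2-47\theta/72+1/9>0$.

In the remaining cases $\mu_1>2$. Also $s>1/6$, since otherwise $\mu_2<3$ and Section 5.1 applies.

### 5.3. The case $9n\le4\lfloor T/2\rfloor$

Pad the minor machines with a dummy to length $\lfloor T/2\rfloor$, and apply the induction hypothesis. The dummy has mean gap at most $9/5$, so it is regular and no two minor periods are adjacent.

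After stretching to length $T$, all distances between minor periods are at least 4, and at most one is odd. Since $k_1-k_2<n$, Lemma 4.3 applies. It gives $X_1=0$ and $X_2=2\min\{c-1,1-y\}$. Lemma 4.2(a) covers the minor machines. If $X_2\le e(\mu_2)$, we are done.

Otherwise we use Insert(2) instead with a probability $p\le1/3$ specified below. We have $s\le2/9$ and $\mu_2<18/5$, and we shall see that $c\ge2y$. So Lemma 4.2 still covers the minor machines. Below, $X_1$ denotes the excess under Insert(2).

**Suppose that $\mu_2\ge3$.** Then $X_2=2(1-y)>2/3$, so $y=1/2+\varepsilon$ with $0<\varepsilon<1/6$. Also $2y\le2-y\le c<1+y$. Take $p=(1-4\varepsilon)/3$, so that $(1-p)X_2\le2/3$. By (7),
$$X_1=2\Big(1-\frac yc\Big)\Big(1-\frac1{c+y}\Big)\le\frac{4y}{(1+y)(1+2y)}\le\frac23(1+\varepsilon).$$
Since $\mu_1-2\le(2y-1)/(2-y)\le3\varepsilon/2$, (2) gives $pX_1\le\frac29(1-3\varepsilon)\le e(\mu_1)$.

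**Suppose that $\mu_2=2+\theta<3$.** Then $X_2=2g$, where $g=c-1=\theta-y<(5\theta-2)/6$. From $2g>e(\mu_2)$ and (2) we obtain $\theta>1/2$ and $g\ge(2\theta-1)/3$. The latter means $c\ge2y$. Put $y'=n/k_1=s\mu_1>1/3$. By (7),
$$X_1=\frac{2(\theta-y'(2\theta-1))}{1+\theta}\le\frac23.$$
Take $p=1-e(\mu_2)/(2g)$, so that machine 2 meets its bound.

If $\theta\le8/9$, then $e(\mu_2)\ge(5\theta-2)/4$, because $\theta^2-61\theta/36+13/18>0$. So $p\le1/4$ and $pX_1\le1/6<e(\mu_1)$.

If $\theta\ge8/9$, we use that $g(\mu_1-1)=g(1+\theta-g)/(1+g)$ increases in $g$ for $g\le1/2$. This gives
$$12g(\mu_1-1)\le\frac{2(5\theta-2)(8+\theta)}{4+5\theta}\le2+4\theta=9e(\mu_2),$$
where the second inequality is equivalent to $(1-\theta)(4-\theta)\ge0$. Hence $p\le(1-2(\mu_1-2))/3$, and $pX_1\le e(\mu_1)$ by (2).

### 5.4. The case $\mu_1\ge11/4$

Use Insert($j$) with probability $k_j/T$. All mean gaps before stretching are at least $7/4$, so Lemma 4.1 applies. A machine with mean gap $\mu$ is the inserted one with probability $1/\mu$. It therefore suffices that in all other outcomes its variance is at most
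$$B(\mu)=U(\mu)+e(\mu)/(\mu-1).$$

- For $\mu\ge4$, we have $B\ge\mu^2/9-1/12$. Lemma 4.1(a) suffices, because $7\mu^2/288\ge1/3$ and $\mu/9\ge1/3$.
- For $\mu=3+\theta\in[28/9,4]$, part (b) suffices, because $(2+\theta)(1/4+\theta^2/18)\le1/2+\theta/4+\theta^2/6\le e(\mu)$.
- For $\mu=3+\eta$ with $|\eta|\le1/9$, part (c) suffices, because $C(\mu)\le1+\eta_+\le\mu^2/9+\beta(\mu)\le B(\mu)$.
- For $\mu=2+\theta\in[11/4,26/9]$, part (b) suffices, because $e(\mu)-(1+\theta)/4=\theta^2-(25\theta+1)/36$ is positive for $\theta\ge3/4$.

### 5.5. The remaining case

Now $\mu_1=2+\theta$ with $0<\theta<3/4$, and $9n\ge2T-1$. Put $r=\mu_1/(\mu_1-1)\in(11/7,2)$ and $\nu_i=\mu_i/r$, so that $\sum_{i\ge2}1/\nu_i=1$. Call the instance *special* if $\nu_2>9/5$ and $\mu_2<28/9$. A special instance has $r<140/81$, and hence $\theta>0.372$.

We use Insert(1) with probability $1-p$, and Insert($j$) with probability $p/\nu_j$ for each $j\ge2$. Here
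$$p=\begin{cases}\min\{\theta+1/30,\ 8/15\}&\text{if the instance is special},\\ (1+\theta)/4&\text{otherwise.}\end{cases}$$
In both cases $p\ge(1+\theta)/4=1/(4r-4)$.

If $\nu_2\le9/5$, we follow Insert(1) by Lemma 4.3. This is allowed for the following reasons. Machine 2 is regular before stretching, so minor periods end up at distance at least $\lfloor2r\rfloor=3$. Exactly $k_2+n-k_1$ unit steps keep length one under stretching, and the others get length two. Each odd distance contains a step of length one, so $o\le k_2+n-k_1$.

**Machine 1.** Consider Insert($j$) for $j\ge2$, and put $\nu'=\mu_1-k_j/k_1$ and $r'=\mu_1/\nu'$. We claim that if $r'\le3/2$ or $\nu'\ge5/3$, then
$$X_1\le Y:=\max\{0.687-0.6\theta,\ 0.464,\ \theta-0.036\}.$$
Indeed, (6) and (7) give the following bounds.

| Range | Upper bound on $X_1$ |
|---|---|
| $\nu'>2.3$, so $k_j/k_1<\theta-0.3$ | $7/30-\theta/9+\theta^2$ |
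| $1.7\le\nu'\le2.3$ | $2\mu_1^2/27+1/4-\theta+\theta^2$ |
| $\nu'<1.7$ and $r'\le3/2$ | $2(2-\nu')(2-r')\le2(2-\sqrt{\mu_1})^2$ |
| $5/3\le\nu'<1.7$ and $r'>3/2$ | $\frac23(2-r')+1.4(2r'-3)\le\frac13+1.28(\theta-\frac12)$ |

Each final bound is convex in $\theta$. It is at most $Y$ at the endpoints $0$ and $3/4$, and at the breakpoints $223/600$ and $1/2$ of $Y$. This proves the claim.

Each of the three expressions
$$\tfrac14(1+\theta)(0.687-0.6\theta),\qquad0.464(\theta+\tfrac1{30}),\qquad\tfrac8{15}(\theta-0.036)$$
is less than $e(\mu_1)=\theta^2-4\theta/9+2/9$. Hence $pY\le e(\mu_1)$. So machine 1 satisfies its bound unless some $j$ has $r'>3/2$ and $\nu'<5/3$.

In that event $j=2$ and $\mu_2<3$. The instance is not special, since otherwise $r<5/3$, $\theta>1/2$ and $\nu'>1+4(1+\theta)/9>5/3$. From $3k_2\ge T+1$ and $9n\ge2T-1$ we get $k_1\le2n$. So $\nu'\ge3/2$, $r'\le5/3$ and $1/4<\theta<2/3$. Then (7) gives $X_1\le r'-1$ under Insert(2). The average excess of machine 1 is therefore at most
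$$\frac14\Big(\frac{(\mu_1-\nu')^2}{\nu'}+(\nu'-1)Y\Big)\le\frac16\Big(\theta+\frac12\Big)^2+\frac Y8,$$
since the left side grows when $\nu'$ is lowered to $3/2$. This is at most $e(\mu_1)$ if $Y\le\frac{20}3\theta^2-\frac{44}9\theta+\frac{13}9$. For $\theta\le1/2$, we have $Y\le0.537$ and the quadratic is at least $0.548$. For $\theta\ge1/2$, we have $Y\le0.631$ and the quadratic is at least $2/3$.

**The other machines.** Fix $i\ge2$, and write $\mu=\mu_i$ and $\nu=\nu_i$. Let $A$ be an upper bound on $v_i-U(\mu)$ under Insert(1). Let $D\ge0$ be such a bound under Insert($j$) for all $j\ne1,i$. Under these insertions, the mean gap of machine $i$ before stretching is at least $\nu$. Since $(1-p)/p\le4r-5$, it suffices to show that
$$(4r-5)\,\nu A_++(\nu-1)D\le e(\mu).\tag{12}$$

*(i) $\nu\le9/5$.* Here $i=2$, and Lemma 4.3 lets us take $A=0$. Indeed, if $\mu\ge3$, then $9n\ge6k_2-1$. By integrality $y\ge2/3$, so $X_2\le2/3$. If $\mu<3$, then $k_1-k_2\le(7T+1)/9-2k_2$ and $T\le3k_2-1$. So $X_2\le8\mu/9-2\le e(\mu)$.

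After deleting a minor machine, machine 2 has mean gap at least 2, so Lemma 4.1(b) applies. For $\mu\le26/9$ it gives $D=1/4$, and $(\nu-1)/4\le(\mu-2)/4\le e(\mu)$. For larger $\mu$ it gives $D=13/36<e(\mu)$.

*(ii) $\nu>9/5$ and $\mu<28/9$.* Then $\nu<2$ and $i=2$, so the instance is special. Write $\mu=3+\eta$, where $-0.172<\eta<1/9$. We bound the variance directly. By Lemma 4.1(c),
$$v_2\le(1-p)\Big(\frac{0.24\mu^2}{\nu^2}+\frac14\Big)+p\Big(C(\mu)-\frac{C(\mu)-\beta(\mu)}\nu\Big).$$
For fixed $p\le8/15$, the right side decreases in $\nu$, because $C-\beta\le1$. So we may put $\nu=9/5$ in it. Also $\mu_1\ge\mu/(\mu-9/5)\ge5/2-5\eta/4$, so $p\ge8/15-5\eta_+/4$.

If $\eta\ge0$, the two brackets are at most $11/12+\eta/2$ and $4/9+\eta$. This gives $v_2\le0.665+1.36\eta\le2/3+5\eta/3-\eta^2=U(\mu)$.

If $\eta<0$, they are at most $11/12+0.43\eta$ and $4/9-0.343\eta$. This gives $v_2\le0.665<2/3\le U(\mu)$.

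*(iii) $9/5<\nu<2$ and $\mu=3+\eta\ge28/9$.* Here $\mu<4$. Take $A=0.24\mu^2/\nu^2+1/4-\Lambda(\mu)$ and $D=1/4+\eta^2/18$. If $A\le0$, then (12) is clear. Otherwise its left side is $(4\mu-5\nu)A+(\nu-1)D$, which grows when $\nu$ is lowered to $9/5$. There it equals
$$(3+4\eta)\Big(\frac5{36}-\frac\eta9+\frac{2\eta^2}{27}\Big)+\frac15+\frac{2\eta^2}{45}.$$
Using $\eta^3\le\eta^2$, we see that $e(\mu)$ exceeds this by at least $\frac{29}{180}-\frac23\eta+\frac{119}{135}\eta^2>0$.

*(iv) $\nu\ge2$ and $\mu\ge4$.* If $\nu\le4$, then (6) bounds $v_i-U(\mu)$ under Insert(1) by
$$\frac{5\mu r-8r^2-\mu^2+\mu}9+\frac14\le A^*:=\frac{10+10r-7r^2}{36}.$$
If $\nu>4$, the bound is $1/4-\mu(r-1)/9<0<A^*$. So we take $A=A^*$. The identity
$$36(4r-5)A^*=\frac{20r}3+\frac{25}{27}-\Big(r-\frac53\Big)^2\Big(28r+\frac{55}3\Big)$$
and the inequality $\nu\le7\mu/11$ give
$$(4r-5)\,\nu A^*\le0.2016\mu.\tag{13}$$

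If $\mu\ge32/7$, Lemma 4.1(a) gives $D=1/4$. The left side of (12) is then at most $0.361\mu-1/4\le S(\mu)-1/4\le e(\mu)$.

If $\mu=4+\eta\le32/7$, the same lemma gives $D=11/36-\eta/12$. Since $e(\mu)=(12-2\eta+10\eta^2)/9$, the slack in (12) is at least $0.054-0.490\eta+1.164\eta^2>0$.

*(v) $\nu\ge2$ and $\mu=3+\eta<4$.* Here $\mu>22/7$, so $U(\mu)=\Lambda(\mu)$. Comparing with the bound at $\mu=4$ in (iv), we may take $A=A^*-\frac59(r-1)(1-\eta)$. By (13) and $(r-1)(4r-5)/r\ge36/77$, the first term of (12) is at most $(1.04\eta-0.232)_+$.

With $D=1/4+\eta^2/18$, the second term is at most $0.228+0.16\eta+0.086\eta^2<2/3$. This proves (12) if the bound on the first term is zero. Otherwise the slack is at least $0.781-1.645\eta+0.914\eta^2>0$.

This completes the proof of Theorem 4, and hence of Theorem 2. □

**Corollary 5.1.** *For every instance of PMP, a schedule of expected cost at most $\frac{10}9v(SPLP)\le\frac{10}9OPT$ can be sampled with a number of arithmetic operations and random draws that is polynomial in $T$.*

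**Proof.** Find the counts of Theorem 1 greedily. Once its random branch has been chosen, each case above makes at most one recursive call, on a shorter cycle. □

## 6. Conclusions

Sharing a crew need not raise the expected operating cost of any machine by more than one ninth, and three machines in a cycle of six periods already force this loss. As a result, the set-partitioning bound is always at least 90% of the optimum, and the flow bound is always at least 75%. Neither figure can be improved.

Both extremal examples have very short cycles. We do not know the limiting integrality gaps as $T$ tends to infinity, or the exact gaps when several machines can be serviced in one period.

## References

Anily, S., Glass, C.A., Hassin, R., 1998. The scheduling of maintenance service. Discrete Applied Mathematics 82, 27–42.

Bar-Noy, A., Bhatia, R., Naor, J., Schieber, B., 2002. Minimizing service and operation costs of periodic scheduling. Mathematics of Operations Research 27, 518–544.

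Corominas, A., Kubiak, W., Moreno Palli, N., 2007. Response time variability. Journal of Scheduling 10, 97–110.

Grigoriev, A., van de Klundert, J., 2011. A note on the integrality gap of an ILP formulation for the periodic maintenance problem. Operations Research Letters 39, 252–254.

Grigoriev, A., van de Klundert, J., Spieksma, F.C.R., 2006. Modeling and solving the periodic maintenance problem. European Journal of Operational Research 172, 783–797.

Kempe, D., Schulman, L.J., Tamuz, O., 2018. Quasi-regular sequences and optimal schedules for security games. In: Proceedings of SODA 2018, pp. 1625–1644.

Kenyon, C., Schabanel, N., Young, N., 2000. Polynomial-time approximation scheme for data broadcast. In: Proceedings of STOC 2000, pp. 659–666.
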